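# SHORT PROOFS OF THE MONOTONICITY RESULTS FOR LEAST DISTANCE INEFFICIENCY MEASURES IN DEA

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Kai, Maeda and Sekitani showed that the $p$-norm distance to the strongly efficient frontier can violate weak monotonicity, and that measuring the distance from the set of dominated activities restores it. This paper gives short proofs of both results. The proofs cover positive data, every $p\in[1,\infty]$ and the four standard returns to scale assumptions, with weighted measures evaluated at positive activities. One pair of estimates proves all versions of the negative result. The positive result is read off a formula without slack variables.

**Keywords:** DEA, least distance, monotonicity, inefficiency measure

## 1. Introduction

Data Envelopment Analysis (DEA) evaluates a decision making unit (DMU) by comparing it with a target on an efficient frontier. A nearby target is easier to reach, so the least distance to the frontier is a natural inefficiency score. A score used for ranking should also be weakly monotonic: consuming more or producing less must never lower it.

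Briec [5] established weak monotonicity of the $p$-norm distance to the weakly efficient frontier. Baek and Lee [4] used the strongly efficient frontier instead. Pastor and Aparicio [8] showed that the measure of [4] is not monotonic, and asked whether closest targets are compatible with strong monotonicity.

The answer of Ando, Kai, Maeda and Sekitani [1] has two parts. First, there are data on which the distance to the strongly efficient frontier violates weak monotonicity for every $p$. This persists when the target must dominate the evaluated activity and when relative deviations are used [1, Propositions 2.1, 2.2 and 3.4]. Second, both the unweighted and the weighted measures become weakly monotonic if the activity may be worsened before the distance is taken [1, Propositions 3.1 and 3.3]. Later studies obtain strong monotonicity through input–output trade-offs [6] or extended facets [3, 10], and identify special models in which the original distance is monotonic [2].

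This paper reproves both parts, using no result of [1]. For the first part, [1] writes down two efficient frontiers without derivation and treats constant returns, variable returns, dominating targets and weights in separate calculations. We keep the mechanism of its example: two inputs agree throughout the frontier, and one activity lies slightly below an efficient DMU. We place that activity at the all-ones vector, so that the weights need no calculation. One argument then covers every case, and the frontier need not be determined.

For the second part, the unweighted proof in [1] is already immediate, and the work lies in the weighted case. There [1] introduces an auxiliary family of sets and proves a disposability property for it. It then establishes an inclusion through matrix identities, a case distinction on signs and a modified slack vector. We minimize over the slacks first, which removes all of these steps. The resulting truncated distance is known in multiobjective optimization, where Ishibuchi et al. [7] used it to make distance indicators compatible with dominance (see also [11]). The observation made here is that the measures of [1] have this form, and that the activity-dependent weights preserve monotonicity in each coordinate.

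Our comparison is with [1], which gives the simplest proofs of the full statements known to us. We have not compared the full texts of [2, 6].

Section 2 proves the negative result and Section 3 the positive one. Section 4 treats the variants in [1], records the standard reason why the minima exist, and shows that a counterexample covering all our cases needs four coordinates. Section 5 concludes.

## 2. Failure of Monotonicity for the Distance to the Efficient Frontier

An activity $z=(x,y)$ has $N\ge1$ inputs and $M\ge1$ outputs. We say that $z$ *dominates* $z'=(x',y')$, and write $z\succeq z'$, if $x\le x'$ and $y\ge y'$. Equality is allowed. Put $D(z)=\{\hat z\mid z\succeq\hat z\}$, and let $e$ denote an all-ones vector.

The observed DMUs $z_1,\dots,z_J\in R^{N+M}_{++}$ generate the production possibility set

$$T=\bigcup_{\lambda\in\Lambda}D\Big(\sum_{j=1}^J\lambda_jz_j\Big).\tag{2.1}$$

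Under constant returns to scale (CRTS), $\Lambda=R^J_+$. The other three assumptions add $\sum_j\lambda_j=1$ (VRTS), $\sum_j\lambda_j\le1$ or $\sum_j\lambda_j\ge1$. Any of the four is allowed unless stated otherwise.

The *strongly efficient frontier* $E$ consists of the points of $T$ that no other point of $T$ dominates. By (2.1),

$$\text{every }z'\in E\text{ equals }\sum_j\lambda_jz_j\text{ for some }\lambda\in\Lambda,\text{ and in particular }z'\ge0.\tag{2.2}$$

Unweighted measures are defined on $T$, and weighted ones on $T_+=T\cap R^{N+M}_{++}$. As in [1], a measure $f$ is *weakly monotonic over $E$* if the following hold on its domain.

**Axiom A:** $f(z)=0$ if and only if $z\in E$.

**Axiom B:** $f(z)\ge0$.

**Axiom C:** $z^a\succeq z^b$ implies $f(z^a)\le f(z^b)$.

*Strong monotonicity* further requires strict inequality in Axiom C when $z^a\ne z^b$.

Let $p\in[1,\infty]$ and $Z(z)=\operatorname{diag}(z)^{-1}$. The least distance measure and its weighted version are

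$$\bar f^p(z)=\min_{z'\in E}\|z-z'\|_p,\qquad \bar f^{wp}(z)=\min_{z'\in E}\|(z-z')Z(z)\|_p.\tag{2.3}$$

Adding the constraint $z'\succeq z$ defines $\bar f^p_{xy}$ and $\bar f^{wp}_{xy}$.

Let $f$ be any of these four measures. Fix $0<\varepsilon<1/3$, and let $T$ be generated by $z_1$ and $z_2$ in Table 1. Since $z_1\succeq u\succeq e$, both $u$ and $e$ lie in $T_+$. They may be counted as further DMUs without changing $T$.

**Table 1:** One counterexample for all four measures

| | $x_1$ | $x_2$ | $x_3$ | $y$ |
|---|---|---|---|---|
| $z_1$ | $\varepsilon$ | $\varepsilon$ | $1$ | $1$ |
| $z_2$ | $1$ | $1$ | $1$ | $1+\varepsilon$ |
| $u$ | $\varepsilon$ | $1$ | $1$ | $1$ |
| $e$ | $1$ | $1$ | $1$ | $1$ |

If $\lambda_1z_1+\lambda_2z_2\succeq z_2$ with $\lambda\ge0$, the third input gives $\lambda_1+\lambda_2\le1$, and the output then forces $\lambda=(0,1)$. Thus $z_2\in E$. Since $z_2\succeq e$ and $Z(e)$ is the identity matrix,

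$$f(e)\le\|e-z_2\|_p=\varepsilon.\tag{2.4}$$

By (2.2), the first two inputs of any point of $E$ have a common value $t$. Every diagonal entry of $Z(u)$ is at least $1$, so

$$f(u)\ge\min_{t\in R}\max\{|t-\varepsilon|,|1-t|\}=\frac{1-\varepsilon}{2}>\varepsilon.\tag{2.5}$$

Hence $f(u)>f(e)$ although $u\succeq e$, which proves the following.

**Proposition 2.1.** *For the data of Table 1, every $p\in[1,\infty]$ and each of the four returns to scale assumptions, none of $\bar f^p$, $\bar f^p_{xy}$, $\bar f^{wp}$ and $\bar f^{wp}_{xy}$ is weakly or strongly monotonic over $E$.*

The third input served only to give $\lambda_1+\lambda_2\le1$. It can be deleted whenever $\Lambda$ imposes this inequality. Under VRTS, therefore, two inputs and one output suffice, as in [1].

## 3. Monotonicity of the Revised Measures

The revised measures of [1] are

$$\hat f^p(z)=\min\{\|\hat z-z'\|_p\mid z'\in E,\ \hat z\in D(z)\},\tag{3.1}$$

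$$\hat f^{wp}(z)=\min\{\|(\hat z-z')Z(z)\|_p\mid z'\in E,\ \hat z\in D(z)\}.\tag{3.2}$$

Write $v^+=\max\{v,0\}$. Maxima, minima and quotients of vectors are taken coordinatewise.

**Proposition 3.1.** *For all positive data, every $p\in[1,\infty]$ and each of the four returns to scale assumptions, $\hat f^p$ on $T$ and $\hat f^{wp}$ on $T_+$ are weakly monotonic over $E$. Moreover, $\hat f^{wp}$ does not depend on the units of measurement.*

*Proof.* Fix $z'$. Among the points $\hat z\in D(z)$, the choice

$$\hat x=\max\{x,x'\},\qquad\hat y=\min\{y,y'\}\tag{3.3}$$

minimizes the absolute values of all coordinates of $\hat z-z'$ simultaneously. The weights do not depend on $\hat z$, so

$$\hat f^p(z)=\min_{z'\in E}\big\|(x-x',\ y'-y)^+\big\|_p,\qquad
\hat f^{wp}(z)=\min_{z'\in E}\Big\|\Big(e-\frac{x'}{x},\ \frac{y'}{y}-e\Big)^+\Big\|_p.\tag{3.4}$$

Since $z'\ge0$ by (2.2), every coordinate inside these norms is nondecreasing in $x$ and nonincreasing in $y$. The coordinates are nonnegative, so the same holds for the norms and for their minima over $E$. This is Axiom C, and Axiom B is clear.

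Either norm vanishes exactly when $z\succeq z'$. For $z\in T$ and $z'\in E$ this means $z=z'$, which gives Axiom A. Finally, a change of units rescales $z$ and $E$ by the same positive factors, and so leaves the quotients in (3.4) unchanged. □

## 4. Some Variants and Complements

### 4.1. Side-constrained and normalized measures

The variants in [1, Propositions 3.5, 3.6 and 4.1–4.3] also follow from (3.3). Let $\hat f^{wp}_x$ be (3.2) with the additional constraint $x'\ge x$. We give it the value $+\infty$ if no point of $E$ satisfies this constraint, as can happen under VRTS.

**Proposition 4.1.** *The measure $\hat f^{wp}_x$ satisfies Axioms A, B and C on $T_+$. If $z\in T_+\setminus E$, every feasible target exceeds $z$ in some output.*

*Proof.* The second formula in (3.4) holds with $E$ replaced by $\{z'\in E\mid x'\ge x\}$. As $z$ worsens, this set can only shrink and the objective cannot decrease, giving Axiom C. Axioms A and B follow as before, since an efficient $z$ is a feasible target for itself. If a feasible target had $y'\le y$, then $z\succeq z'$, and hence $z=z'\in E$. □

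Next, let $\gamma^{\min}$ and $\gamma^{\max}$ be the coordinatewise minimum and maximum of the data. When all ranges are positive, put $\Gamma=\operatorname{diag}(\gamma^{\max}-\gamma^{\min})^{-1}$. With $1/\infty=0$, the two efficiency measures of [1] are

$$g^p(z)=1-\frac{\hat f^{wp}(z)}{(N+M)^{1/p}},\qquad
h^p(z)=1-\frac{\min\{\|(\hat z-z')\Gamma\|_p\mid z'\in E,\ \hat z\in D(z)\}}{N+M}.$$

**Proposition 4.2.**

(i) *Under CRTS, $\hat f^{wp}\le N^{1/p}$ on $T_+$. The measure $g^p$ takes values in $[0,1]$ and is unit invariant, and $1-g^p$ satisfies Axioms A, B and C.*

(ii) *Under VRTS with positive ranges, $h^p$ has the properties just listed for $g^p$ on $\{z\in T\mid\gamma^{\min}\le z\le\gamma^{\max}\}$. It is also translation invariant.*

*Proof.* (i) The observed inputs are positive, so $0\in E$. Take $z'=0$ in (3.4) for the bound, and apply Proposition 3.1 for the rest.

(ii) By (3.3), the minimum in $h^p$ equals $\min_{z'\in E}\|(x-x',y'-y)^+\Gamma\|_p$, and the axioms follow as in Proposition 3.1. By (2.2), $z'$ lies in the same box as $z$. Each coordinate inside the norm is therefore in $[0,1]$, and the norm is at most $N+M$. Under VRTS, rescaling or translating the data transforms $E$ in the same way, and differences divided by ranges are unchanged. □

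### 4.2. Existence of optimal solutions

The definitions in [1] presuppose that the minima exist. For completeness, we verify this using the classical fact that $E$ is a union of faces (cf. [12]). We use two standard properties of polyhedra [9, Sections 18 and 19]. A polyhedron is the union of the relative interiors of its finitely many faces. Its affine images are polyhedra, and hence closed.

The set $T$ is a polyhedron. Suppose that $z\in E$ lies in the relative interior of a face $F$, and let $w\in F$. Then $z=\alpha w+(1-\alpha)v$ for some $v\in F$ and $0<\alpha<1$. If $w'\in T$ dominates $w$, then $\alpha w'+(1-\alpha)v\in T$ dominates $z$, which forces $w'=w$. Thus $F\subseteq E$, and $E$ is a finite union of polyhedra.

Each problem above therefore minimizes a norm over a finite union of affine images of polyhedra. This set is closed, so the minimum exists whenever the problem is feasible.

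For $z\in T$, the set $\{z'\in T\mid z'\succeq z\}$ is compact, because $x'\le x$ bounds $\lambda$. A maximizer of $\sum_r y'_r-\sum_i x'_i$ over this set is efficient. Hence every problem is feasible, except possibly the one defining $\hat f^{wp}_x$.

### 4.3. Size of the counterexample

This subsection is not used in the preceding proofs. Table 1 has four coordinates, against five in [1]. The next result shows that no example with fewer coordinates can cover all cases of Proposition 2.1. It is in the spirit of the special cases studied in [2], and we claim no priority for it.

**Proposition 4.3.** *Under CRTS with $N+M\le3$, we have $\bar f^{w\infty}=\hat f^{w\infty}$ on $T_+$. In particular, $\bar f^{w\infty}$ is then weakly monotonic over $E$.*

*Proof.* Both measures are unit invariant, so assume $z=e$ and put $t=\hat f^{w\infty}(e)$. Since $\hat f^{w\infty}\le\bar f^{w\infty}$, it suffices to find a point of $E$ in $[1-t,1+t]^{N+M}$.

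Both $T$ and $E$ are invariant under positive scaling. By Section 4.2, $E$ has a point dominating $z_1$, and this point is positive by (2.2). Scaling it so that its outputs are at most $1$ shows that $t<1$. An optimal $z'$ in (3.4) satisfies $x'\ge(1-t)e$ and $y'\le(1+t)e$, and is therefore also positive by (2.2).

Suppose $M=1$, and scale $z'$ up until $y'=1+t$. We are done unless some input, say $x'_1$, exceeds $1+t$. In that case $N=2$, since otherwise $(1+t)e\in T$ would contradict the efficiency of $z'$. Choose $w=(1+t,\xi;1+t)\in T$ with least $\xi$. As $w$ cannot dominate $z'$,

$$1-t\le x'_2<\xi\le1+t.$$

It remains to show $w\in E$. If some $v\in T\setminus\{w\}$ dominates $w$, we may scale it down to have output $1+t$ while keeping these properties. By the choice of $\xi$, its first input is then below $1+t$. The segment from $v$ to $z'$ crosses $x_1=1+t$ at a point of $T$ with output $1+t$ and second input below $\xi$, a contradiction.

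Suppose $M=2$ and $N=1$, and scale $z'$ down until $x'=1-t$. We are done unless, say, $y'_1<1-t$. Choose $w=(1-t;1-t,\eta)\in T$ with greatest $\eta$, so that $1-t\le\eta<y'_2\le1+t$. Any other point of $T$ dominating $w$ can be scaled up to input $1-t$, and its first output then exceeds $1-t$. The segment joining it to $z'$ contradicts the choice of $\eta$. Thus $w\in E$. □

For the two unweighted measures alone, three coordinates suffice under all four returns to scale assumptions. Take the DMUs $(3,3;1)$ and $(6,6;2)$. Both are efficient, because $3y\le\min\{x_1,x_2\}$ on $T$. The estimates used in (2.4) and (2.5) give a score of at most $1$ at $(6,6;1)$, and of at least $3/2$ at the dominating activity $(3,6;1)$.

## 5. Conclusions and Future Research

The negative results of [1] reduce to the two estimates (2.4) and (2.5), and the positive results reduce to the choice (3.3). These arguments also explain why the two families differ. The ordinary distance charges an activity for coordinates in which it is better than its target, so worsening the activity can lower its score. The revised distance charges only for coordinates in which it is worse.

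Proposition 4.3 concerns $p=\infty$. We have not determined, for each finite $p$, the least number of coordinates in a counterexample for the weighted measures.
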